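\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Posterior Impropriety of some Sparse Bayesian Learning Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relevance vector machine is a kernel based prediction model in which every coefficient has its own precision parameter. Dixit and Roy proved that priors proportional to $\lambda^{a-1}$ on these precisions give an improper posterior unless $-1/2<a<0$. In this article we obtain their theorem in a few lines, by bounding the prior probability of the unit cube. The proof involves no matrix algebra and does not integrate out any parameter in closed form. We also give short proofs of their other two results, and show that translating the cube improves $-1/2$ to the best possible constant.
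\end{abstract}

\end{frontmatter}

\section{Introduction}

When a response has to be predicted from $n$ observations on a much larger number of covariates, a common strategy is to look for the regression function in a reproducing kernel Hilbert space. The penalized estimate is then a linear combination of only $n$ kernel functions \citep{wah}. The relevance vector machine (RVM) of \cite{tip} gives the coefficients of such a combination independent normal priors, each with its own precision $\lambda_i$. Related models were developed by \cite{fig} and, for classification, by \cite{mal}.

All three papers consider improper priors of the form $\pi(\lambda_i)\propto\lambda_i^{a-1}$, under which a posterior distribution need not exist. The main theorem of \cite{dr} says that the posterior of RVM can be proper only when $-1/2<a<0$. This excludes both the flat prior and Jeffreys' prior. Restrictions of this kind have a long history in mixed models. The divergence caused by a variance component near zero goes back at least to \cite{hill}. For a factor with $q$ levels, the range $-q/2<a<0$ appears in \cite{nm} for binary responses, and in \cite{hc} and \cite{sth} for linear mixed models. \cite{rr} give more recent results for generalized linear mixed models.

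The proof of \cite{dr} starts by integrating out the coefficients exactly. The quadratic form that results is handled with the Sherman--Morrison--Woodbury formula, the determinant is bounded using the largest eigenvalue of a Gram matrix, and the remaining integral is studied by trigonometric substitution. Another familiar device is to integrate out the precisions, which is how \cite{tip} obtains a marginal prior proportional to $1/|\beta_i|$ for the coefficient $\beta_i$ when $a=0$. One could reach the theorem that way too, by deciding when a gamma integral converges, evaluating it, and then testing the resulting singularity against a lower bound for the likelihood.

We show that neither integration is needed. The likelihood has a positive minimum on the unit cube, and given $\lambda_i$, the prior probability that $0\le\beta_i\le1$ is at least a constant times $\min(\lambda_i^{1/2},1)$. The two branches of this minimum give the two endpoints $-1/2$ and $0$. Bounding a marginal likelihood from below by the prior mass of a suitable set is a standard idea, used for instance in Bayesian asymptotics \citep{ggv}. Our observation is that one fixed cube already gives the whole theorem.

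Section 2 states the necessary and the sufficient conditions of \cite{dr} for RVM, followed by a refinement. Section 3 treats the classification model, and Section 4 contains a brief discussion. The proofs are in the Appendix, and none of them relies on a result from the papers cited above.

\section{Relevance Vector Machine and Conditions for its Propriety}

Suppose that responses $y=(y_1,\dots,y_n)^T\in\mathcal{R}^n$ are observed at covariate vectors $x_1,\dots,x_n$. For a kernel $k_\theta$ with fixed parameter $\theta$, form the $n\times(n+1)$ matrix $K$ with rows $\big(1,k_\theta(x_i,x_1),\dots,k_\theta(x_i,x_n)\big)$. Write $\beta=(\beta_0,\dots,\beta_n)^T$, $\lambda=(\lambda_0,\dots,\lambda_n)^T$, $D=\mathrm{diag}(\lambda_0,\dots,\lambda_n)$ and $\mathcal{R}_+=(0,\infty)$. With $\tau=1/\sigma^2$, RVM is the hierarchy
\begin{subequations}\label{eq:rvm}
\begin{align}
y|\beta,\sigma^2&\sim N(K\beta,\sigma^2I),\\
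\beta|\lambda&\sim N(0,D^{-1}),\\
\pi(\lambda)&=\prod_{i=0}^n\lambda_i^{a-1}e^{-b\lambda_i},\\
\pi(\tau)&=\tau^{c-1}e^{-d\tau},
\end{align}
\end{subequations}
in which $(\beta,\lambda)$ and $\tau$ are independent under the prior. Constant factors in the last two lines are omitted, since they have no bearing on propriety. Define
\begin{align*}
f(y|\lambda,\sigma^2)&=\int_{\mathcal{R}^{n+1}}f(y|\beta,\sigma^2)\,\pi(\beta|\lambda)\,d\beta,\\
f(y|\sigma^2)&=\int_{\mathcal{R}_+^{n+1}}f(y|\lambda,\sigma^2)\,\pi(\lambda)\,d\lambda,\\
m(y)&=\int_{\mathcal{R}_+}f(y|\sigma^2)\,\pi(\tau)\,d\tau.
\end{align*}
Propriety of the posterior means that $m(y)<\infty$. The next two theorems are due to \cite{dr}, and the first is their main result.

\begin{thm}\label{thm1}
Let $b=0$ in \eqref{eq:rvm}. If $a\notin(-1/2,0)$, then $f(y|\sigma^2)=\infty$ for every $y$ and every $\sigma^2$. Consequently, whatever the prior on $1/\sigma^2$, and in particular for all real $c$ and $d$, a proper posterior requires $a\in(-1/2,0)$.
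\end{thm}
\noindent\textbf{Proof:} Given in the Appendix.

\begin{thm}\label{thm2}
Let $P_K=K(K^TK)^-K^T$ denote the orthogonal projection onto the column space of $K$. The posterior of \eqref{eq:rvm} is proper whenever both of the following hold:
\begin{enumerate}[label=(\roman*)]
\item $a,b>0$, or $\pi(\lambda)$ is replaced by any other proper prior;
\item $c>-n/2$ and $y^T(I-P_K)y+2d>0$.
\end{enumerate}
\end{thm}
\noindent\textbf{Proof:} Given in the Appendix.

\begin{rem}
The only property of the likelihood used to prove Theorem \ref{thm1} is that it is positive and continuous in $\beta$. The same proof therefore covers Student $t$ errors, and logistic, probit and Poisson log-linear responses, with any design matrix.
\end{rem}

As \cite{dr} point out, Theorem \ref{thm1} rules out the choices $(a,b,c,d)=(1,0,1,0)$ and $(0,0,0,0)$ of \cite{tip}, and the choice $a=b=0$ of \cite{fig}. The two theorems do not decide whether any prior with $b=0$ gives a proper posterior, a gap noted by \cite{dr2}. The following proposition, which is not needed for the other results, addresses this. Its first part comes from sliding the unit cube along a null vector of $K$.

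\begin{prop}\label{prop1}
Let $b=0$ in \eqref{eq:rvm}, and put $\gamma=n/(2n+2)$.
\begin{enumerate}[label=(\roman*)]
\item Whatever the prior on $1/\sigma^2$, a proper posterior requires $a\in(-\gamma,0)$.
\item If every $n$ columns of $K$ are linearly independent, $c\ge0$ and $d>0$, then the posterior is proper for every $a\in(-\gamma,0)$.
\end{enumerate}
\end{prop}
\noindent\textbf{Proof:} Given in the Appendix.\medskip

The condition on $K$ in (ii) holds, for example, for the Gaussian kernel $\exp\{-\|x-x'\|^2/\theta^2\}$ when the $x_i$ are distinct and $\theta$ is small. Indeed, as $\theta\to0$ the matrix $K$ tends to $(\mathbf{1},I)$, all of whose $n\times n$ minors equal $\pm1$.

\section{Kernel Classification Model and its Impropriety}

For binary responses $y_i\in\{0,1\}$, \cite{mal} introduce a latent vector $z\in\mathcal{R}^n$ and a real valued loss $l$, such as the logistic or the hinge loss. The kernel parameter $\theta$, on which $K$ depends, is now random. With Jeffreys' prior on $\lambda$, their model is
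\begin{align}
f(y|z)&\propto\exp\Big\{-\sum_{i=1}^n l(y_i,z_i)\Big\},\nonumber\\
z|\beta,\sigma^2,\theta&\sim N(K\beta,\sigma^2I),\nonumber\\
\beta|\lambda,\sigma^2&\sim N(0,\sigma^2D^{-1}),\nonumber\\
\pi(\lambda,\sigma^2,\theta)&\propto\pi(\sigma^2)\,\pi(\theta)\prod_{i=0}^n\lambda_i^{-1},\label{eq:class}
\end{align}
where $\pi(\sigma^2)$ is an inverse gamma density and $\pi(\theta)$ is a uniform density. The remaining result of \cite{dr} follows from the same cube argument.

\begin{prop}\label{prop2}
Under \eqref{eq:class}, the posterior of $(\beta,z,\sigma^2,\lambda,\theta)$ is improper for every $y$.
\end{prop}
\noindent\textbf{Proof:} Given in the Appendix.

\section{Conclusion and Discussion}

The impropriety found by \cite{dr} can be seen from the prior alone. When $b=0$ and $a\notin(-1/2,0)$, the prior gives infinite mass to a bounded set of coefficients, and a positive continuous likelihood cannot make that mass finite. This is why the kernel, the data and the prior on $\sigma^2$ play no part, and why regression and classification behave alike. The kernel matrix matters only when unbounded sets of coefficients are considered, as in Proposition \ref{prop1}.

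\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Notation.} We write $\phi$ for the standard normal density and $\|\cdot\|$ for the Euclidean norm. All integrands are nonnegative, so Tonelli's theorem applies throughout.\bigskip

{\large\noindent\textbf{Proof of Theorem \ref{thm1}}}\medskip

\noindent Fix $y$ and $\sigma^2$. Being positive and continuous in $\beta$, the likelihood $f(y|\beta,\sigma^2)$ has a minimum $\epsilon>0$ on the cube $[0,1]^{n+1}$. Given $\lambda$, the variables $\lambda_i^{1/2}\beta_i$ are independent standard normals, and $\phi\ge\phi(1)$ on $[0,1]$. Hence
\begin{align}
f(y|\lambda,\sigma^2)\ \ge\ \epsilon\,P\big(\beta\in[0,1]^{n+1}\,\big|\,\lambda\big)
&=\epsilon\prod_{i=0}^n\int_0^{\lambda_i^{1/2}}\phi(u)\,du\nonumber\\
&\ge\epsilon\,\phi(1)^{n+1}\prod_{i=0}^n\min(\lambda_i^{1/2},1).\label{eq:cube}
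\end{align}
Integrating against $\prod_{i=0}^n\lambda_i^{a-1}$ gives
\begin{equation}\label{eq:main}
f(y|\sigma^2)\ \ge\ \epsilon\,\phi(1)^{n+1}\bigg[\int_0^1t^{a-1/2}\,dt+\int_1^\infty t^{a-1}\,dt\bigg]^{n+1}.
\end{equation}
The first integral is infinite if $a\le-1/2$, and the second is infinite if $a\ge0$. In either case $f(y|\sigma^2)=\infty$ for every $\sigma^2$, so $m(y)=\infty$ under every prior on $1/\sigma^2$.\hfill$\square$\bigskip

{\large\noindent\textbf{Proof of Theorem \ref{thm2}}}\medskip

\noindent The number $r=y^T(I-P_K)y$ is the squared distance from $y$ to the column space of $K$, so $\|y-K\beta\|^2\ge r$ for all $\beta$. Thus $f(y|\beta,\sigma^2)\le\tau^{n/2}e^{-r\tau/2}$. By (i), the prior on $(\beta,\lambda)$ has finite total mass $M$. Therefore
\[
m(y)\le M\int_0^\infty\tau^{n/2+c-1}e^{-(r/2+d)\tau}\,d\tau,
\]
which is finite by (ii).\hfill$\square$\bigskip

{\large\noindent\textbf{Proof of Proposition \ref{prop1}}}\medskip

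\noindent(i) By Theorem \ref{thm1}, it remains to exclude $-1/2<a\le-\gamma$. Fix $\sigma^2$ and let $\epsilon$ be as in \eqref{eq:cube}. Since $K$ has more columns than rows, there is a vector $v$ with $Kv=0$ and $\max_i|v_i|=1$. The unit cubes
\[
Q_j=(j-1)v+(0,1)^{n+1},\qquad j=1,2,\dots,
\]
are disjoint. On $Q_j$ we have $f(y|\beta,\sigma^2)\ge\epsilon$, because $Kv=0$, and also $|\beta_i|\le j$ for all $i$. If $\beta\in Q_j$ and every $\lambda_i\le j^{-2}$, it follows that
\[
\pi(\beta|\lambda)=\prod_{i=0}^n\lambda_i^{1/2}\phi(\lambda_i^{1/2}\beta_i)\ge\phi(1)^{n+1}\prod_{i=0}^n\lambda_i^{1/2}.
\]
Adding the contributions of the disjoint sets $Q_j\times(0,j^{-2}]^{n+1}$, we get
\begin{align*}
f(y|\sigma^2)&\ge\epsilon\sum_{j=1}^\infty\bigg[\phi(1)\int_0^{j^{-2}}t^{a-1/2}\,dt\bigg]^{n+1}\\
&=\epsilon\bigg[\frac{\phi(1)}{a+1/2}\bigg]^{n+1}\sum_{j=1}^\infty j^{-(2a+1)(n+1)}.
\end{align*}
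The series diverges, since $a\le-\gamma$ is equivalent to $(2a+1)(n+1)\le1$. As $\sigma^2$ was arbitrary, $m(y)=\infty$.\medskip

\noindent(ii) Let $S\subset\{0,\dots,n\}$ have $s\le n$ elements, and let $K_S$ and $\beta_S$ consist of the corresponding columns of $K$ and entries of $\beta$. For $w\in\mathcal{R}^n$ with least squares fit $K_S\hat\beta_S$, we have $\|w-K_S\beta_S\|\ge\|K_S(\beta_S-\hat\beta_S)\|$. Since $K_S$ has full column rank,
\begin{equation}\label{eq:gauss}
\int_{\mathcal{R}^s}e^{-\tau\|w-K_S\beta_S\|^2/2}\,d\beta_S\le(2\pi/\tau)^{s/2}\det(K_S^TK_S)^{-1/2}.
\end{equation}
In the integral defining $f(y|\lambda,\sigma^2)$, bound the prior density of $\beta_i$ by $\lambda_i^{1/2}$ for each $i\in S$, and apply \eqref{eq:gauss} with the other coefficients held fixed. Their prior densities then integrate to one, leaving
\[
f(y|\lambda,\sigma^2)\le C\tau^{n/2}\prod_{i\in S}(\lambda_i/\tau)^{1/2},
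\]
where $C$ depends only on $K$. For empty $S$ this bound is immediate.

Put $\mu_i=\min(\lambda_i/\tau,1)$. For each $j=0,\dots,n$, the choice $S=\{i\ne j:\lambda_i<\tau\}$ gives the bound $C\tau^{n/2}\prod_{i\ne j}\mu_i^{1/2}$. Taking the geometric mean of these $n+1$ bounds,
\[
f(y|\lambda,\sigma^2)\le C\tau^{n/2}\prod_{i=0}^n\mu_i^{\gamma}.
\]
For $-\gamma<a<0$ we have $\int_0^\infty\mu_i^\gamma\lambda_i^{a-1}\,d\lambda_i=A\tau^a$, where $A=1/(a+\gamma)-1/a$. Since $n/2=(n+1)\gamma$,
\[
m(y)\le CA^{n+1}\int_0^\infty\tau^{(n+1)(a+\gamma)+c-1}e^{-d\tau}\,d\tau.
\]
This is finite because $a+\gamma>0$, $c\ge0$ and $d>0$.\hfill$\square$\bigskip

{\large\noindent\textbf{Proof of Proposition \ref{prop2}}}\medskip

\noindent Fix $(z,\sigma^2,\theta)$. Given $\lambda$, the vector $\beta/\sigma$ is $N(0,D^{-1})$, and $f(z|\beta,\sigma^2,\theta)$ is a positive continuous function of it. So \eqref{eq:cube} and \eqref{eq:main} apply to $\beta/\sigma$ with $a=0$, and the integral over $(\beta,\lambda)$ is $f(z|\sigma^2,\theta)=\infty$. Integrating this against the positive function $f(y|z)\pi(\sigma^2)\pi(\theta)$ shows that the normalizing constant of the posterior is infinite.\hfill$\square$

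\end{document}
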